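# A Noise Threshold for Spurious Feature Extraction in Gaussian-Bernoulli RBMs with Binary Sources

Claude

*Autonomous unpublished manuscript*

**Abstract**

Karakida, Okada and Amari found that independent components are among the stable equilibria of maximum likelihood (ML) and contrastive divergence (CD$_n$) learning in the Gaussian-Bernoulli restricted Boltzmann machine (RBM). We ask how far stability can single these components out. We take $N$ independent $\pm1$ sources and an RBM with $M$ hidden $\pm1$ units, no biases and visible variance $\sigma^2$. For $\sigma=N^{-\gamma}$ and $n\le e^{1/(20\sigma^2)}$, we prove a threshold at $\gamma=1/4$. If $\gamma>1/4$ and $M\le N^\nu$ with $\nu<1/4$, then all but a vanishing fraction of orthogonal $M$-frames, suitably scaled, lie within $o(1)$ of a stable equilibrium of each rule. If $0<\gamma<1/4$, these frames have no stable equilibrium within a constant distance, where for CD$_n$ we assume that $M$ is fixed. For $M=N$, infinitely many $N$ and small $\sigma$, we construct almost fully mixed equilibria that are stable for ML and every CD$_n$. For $M=1$, we show that the largest number of sources mixed by a stable equilibrium, over all $N$, is asymptotic to $(128/\pi^5)\sigma^{-4}\log^2(1/\sigma)$ as $\sigma\to0$.

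## 1 Introduction

RBMs are usually trained by CD$_n$ learning, which replaces the model average in the ML gradient by $n$ steps of Gibbs sampling [1]. Karakida, Okada and Amari [2] compared the two rules through their stable equilibria. With Gaussian hidden units they obtained a complete answer: the stable equilibria of both rules extract principal components. With binary hidden units and independent sources that are large compared with $\sigma$, they obtained a sufficient condition, namely that a separating matrix is stable. They noted that other stable points might exist.

Can the second result be made as complete as the first? Some non-separating stable points are to be expected, since they occur in Hopfield networks [3] and in independent component analysis (ICA) [4]. One could still hope that stability confines the weights to a small set related to the sources.

In this study, we show that this hope fails at low noise for fair binary sources, and we locate the noise level at which it fails. Let $\sigma=N^{-\gamma}$, $n\le e^{1/(20\sigma^2)}$, and $M\le N^\nu$ with $\nu<1/4$. First, for $\gamma>1/4$, both rules have a stable equilibrium next to every suitably scaled frame whose entries are evenly spread, and hence next to a typical random frame. Next, for $0<\gamma<1/4$, there is no stable equilibrium near such a frame. For CD$_n$ we prove this converse with $M$ fixed.

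We then treat the two extreme widths. For the square RBM considered in [2], we give mixed equilibria that are exact and stable for all $n$ at small $\sigma$. For one hidden unit and small $\sigma$, we show that every stable equilibrium is exactly sparse, and we find the sharp asymptotic bound on its support.

## 2 Model

### 2.1 Gaussian-Bernoulli RBM with binary sources

The model distribution is
$$q(h,v)\propto\exp\big(-|v|^2/2\sigma^2+h^TWv/\sigma\big),\qquad h\in\{\pm1\}^M,\ v\in\mathbb R^N .$$
The input is $v=Bs$, where $B$ is orthogonal and $s$ is uniform on $\{\pm1\}^N$. This is a centered form of the setting of [2], which has $\{0,1\}$ units and non-negative sources. We return to that coding in Section 4.

Put $\tau=\sigma^2$ and $A=\sigma WB$, with rows $a_i$, and let $J=AA^T$. After a rotation we may take $B=I$. A row separates a source when it has exactly one nonzero entry.

Define $G(y)=\tau\log\cosh(y/\tau)$. Then $v\mid h\sim\mathcal N(A^Th,\tau I)$ and $E[h_i\mid v]=G'(a_i\cdot v)$. The positive phase $\Phi(A)=\langle hv^T\rangle_0$ has rows $\phi(a_i)$, where
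$$\phi(a)=E[G'(a\cdot s)s],\qquad \nabla\phi(a)=E[G''(a\cdot s)ss^T].$$
Up to a time constant, each learning rule has the form
$$dA/dt=F_n(A)=\Phi(A)-K_n(A)A. \tag{1}$$

**ML learning rule** ($n=\infty$). Here $K_\infty=E_q[hh^T]$ and $F_\infty=\nabla L$, where
$$L(A)=\sum_iEG(a_i\cdot s)-\Lambda(A),\qquad \Lambda(A)=\tau\log\Big(2^{-M}\sum_he^{|A^Th|^2/2\tau}\Big).$$
The second derivative of $L$ in a direction $X$ with rows $x_i$ is
$$\sum_ix_i^T\nabla\phi(a_i)x_i-\operatorname{tr}(X^TK_\infty X)-\tau^{-1}\operatorname{Var}_q(h^TXA^Th). \tag{2}$$

**CD$_n$ learning rule.** The negative phase is $E[h^n(v^n)^T]$ along the Gibbs chain $s\to h^0\to v^1\to h^1\to\cdots$. Let $m_i(h)=E[G'(a_i\cdot v)\mid h]$ and $\theta_i(h)=\tau E[G''(a_i\cdot v)\mid h]$. Gaussian integration by parts gives (1) with
$$(K_n)_{ij}=E[m_i(h^{n-1})h_j^{n-1}]+\delta_{ij}E\,\theta_i(h^{n-1}). \tag{3}$$
If the rows are orthogonal, the identity $E\tanh Y=E\tanh^2Y$ for $Y\sim\mathcal N(x,x)$ gives $m_i=\rho_ih_i$ and $\theta_i=1-\rho_i$. Here $\rho_i\in[0,1)$ depends only on $|a_i|^2/\tau$. In particular, all the rules coincide when $M=1$.

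### 2.2 Stability and preliminary estimates

We call an equilibrium *stable* if its Jacobian has no eigenvalue with positive real part, and *strictly stable* if all eigenvalues have negative real part. Our constructions are strictly stable, and our impossibility results exclude even the weaker notion.

We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, $e_i$ for coordinate vectors, and $\kappa=\sqrt{2/\pi}$. The notation $\tilde O$ hides powers of $\log N$. A quantity is *negligible* if it is $O(N^{-p})$ for every $p$. Let $\varphi(y)=E\cos(y\cdot s)=\prod_l\cos y_l$. The Fourier transform of $G''$ is
$$w(t)=\pi\tau t/\sinh(\pi\tau t/2).$$
Szarek's inequality [5] and the $L^1$ central limit theorem [6] give, respectively,
$$E|a\cdot s|\ge|a|/\sqrt2,\qquad \big|E|a\cdot s|-\kappa|a|\big|\le\max_l|a_l|. \tag{4}$$

Near an orthogonal frame, the Gibbs chain rarely changes its hidden state. Put $K_0=E[h^0(h^0)^T]$ and $F_0=\Phi-K_0A$.

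**Lemma 1.** *Let $\sigma=N^{-\gamma}$ with $\gamma>0$, let $M\le N$, and let $1\le n\le e^{1/(20\tau)}$. Wherever $J_{ii}\le0.7$ and $J_{ii}-\sum_{j\ne i}|J_{ij}|\ge0.6$ for all $i$, the difference $F_n-F_0$ and its first derivatives are uniformly negligible.*

*Proof.* Given $h$, the variable $y=h_i\,a_i\cdot v$ is Gaussian with mean at least $0.6$ and variance at most $0.7\tau$. Unit $i$ therefore flips with probability
$$E(1+e^{2y/\tau})^{-1}\le Ee^{-y/(2\tau)}\le e^{-1/(5\tau)}.$$
We have
$$F_0-F_n=E\big[(h^n-h^{n-1})(v^n)^T+\big(h^{n-1}(h^{n-1})^T-h^0(h^0)^T\big)A\big].$$
The integrand vanishes unless a flip occurs, an event of probability at most $nMe^{-1/(5\tau)}$.

Differentiating the expectation introduces the derivative of the log density of the path. This is a sum of $2n+1$ terms, each of $L^4$ norm $N^{O(1)}$. The integrand and its derivative also have $L^4$ norm $N^{O(1)}$. By Hölder's inequality, the difference and its derivatives are at most $N^{O(1)}n^{3/2}e^{-1/(10\tau)}$, which is negligible. □

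## 3 Spurious Feature Extraction near Random Frames

We call an $M\times N$ matrix $R$ a *flat frame* if its rows are orthonormal and its entries are bounded in modulus by $\beta=N^{-1/2}\log N$. Each row is then almost uncorrelated with every source. A Haar-random frame is flat with probability at least $1-2MNe^{-(\log N)^2/2}$.

### 3.1 Stable ML and CD$_n$ solutions at low noise

If an integer vector $d$ has odd sum, then $|d\cdot s|\ge1$ for every $s$. A unit with weights nearly parallel to $d$ thus sees a gap in the input around its threshold. We first approximate a flat frame by such vectors, in such a way that the equilibrium equations hold with an error much smaller than the gap.

**Lemma 2.** *Fix $0\le\nu<1/4$ and $0<\delta<1/2-\nu$, and put $\zeta=N^{1/2+\delta}$. For large $N$, $M\le N^\nu$ and every flat frame $R$, there is an integer matrix $D$ whose rows $d_i$ have odd sums and lengths $(1+o(1))\zeta$, with the following property. Let $U$ have rows $u_i=d_i/|d_i|$, and let $P=E[\operatorname{sgn}(Ds)s^T]$ and $Q=E[\operatorname{sgn}(Ds)\operatorname{sgn}(Ds)^T]$. Then $\|U-R\|=O(N^{-\delta})$ and*
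$$\|UU^T-I\|_F+\|P-\kappa U\|_F+\|Q-I\|_F=\tilde O\Big(\frac MN+\frac{M^2}{\zeta\sqrt N}\Big). \tag{5}$$

*Proof.* **Reserved columns.** Put $H=3\zeta\beta$. For every $i\le M$ and every integer $p\ge0$ with $2^p\le H$, let a matrix $D_0$ have $\lceil\log^2N\rceil$ columns equal to $2^pe_i$. These columns occupy a set $I_0$ of size $\tilde O(M)$, and the other columns of $D_0$ are zero.

Let $R_0$ be $R$ with the columns in $I_0$ set to zero. The absolute row sums of $I-R_0R_0^T$ are $\tilde O(M^2/N)$. By the binomial series, $R_1=(R_0R_0^T)^{-1/2}R_0$ has entries bounded by $2\beta$. Its rows $r_i$ are orthonormal and vanish on $I_0$, and $\|R_1-R\|=\tilde O(M/\sqrt N)=o(N^{-\delta})$.

**Rounding.** We choose errors $z_1,\dots,z_M$ in turn, using the linear-algebraic rounding familiar from discrepancy theory [7]. Consider the polytope of vectors $x$ with $\lfloor\zeta r_{il}\rfloor\le x_l\le\lceil\zeta r_{il}\rceil$ for all $l$ and
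$$x-\zeta r_i\perp r_1,\dots,r_M,z_1,\dots,z_{i-1}.$$
It contains $\zeta r_i$, and a vertex has at most $2M-1$ non-integer coordinates. Round these coordinates. If necessary, add 1 to a coordinate outside $I_0$, so that the result plus row $i$ of $D_0$ has odd sum. Write the result as $\zeta r_i+z_i$.

The vector $z_i$ vanishes on $I_0$ and has entries bounded by 2. The vertex was moved by at most $2M$ in $\ell_1$ norm, so
$$|z_i\cdot r_j|\le4M\beta\quad(\text{all }j),\qquad|z_i\cdot z_j|\le4M\quad(j<i).$$

Let $Z$ have rows $z_i$ and set $D=\zeta R_1+Z+D_0$. Its entries are bounded by $H$. Since $\|Z\|^2\le4N+4M^2$ and $\|D_0\|=\tilde O(N^\delta)$, we get $\|D/\zeta-R\|=O(N^{-\delta})$. This gives the claims about $|d_i|$ and $\|U-R\|$. For $i\ne j$ we also obtain
$$|u_i\cdot u_j|=\tilde O\big(M/(\zeta\sqrt N)\big). \tag{6}$$

**Characteristic function.** Let $y=td_i+t'd_j$, with $i\ne j$ and $|t|,|t'|\le\pi/2$. For a single row take $t'=0$.

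If $|t|>1/(2H)$, some $2^p\le H$ satisfies $1/4\le2^p|t|\le\pi/2$. The reserved columns then give $|\varphi(y)|\le(\cos\frac14)^{\log^2N}$. The same holds if $|t'|>1/(2H)$. Otherwise all $|y_l|\le1$, and
$$|\varphi(y)|\le e^{-|y|^2/2}\le e^{-\zeta^2(t^2+t'^2)/4}.$$
Thus $\varphi(y)$ is negligible unless $|t|,|t'|\le(\log N)/\zeta$. In that region $y_l=\tilde O(N^{-1/2})$. Expanding $\log\cos$ gives, on the whole square,
$$\varphi(y)=e^{-|y|^2/2}\big(1+\tilde O(1/N)\big)+\text{negligible}. \tag{7}$$
The same estimate holds if one cosine is omitted.

**Moments.** Every odd integer $k$ satisfies $\operatorname{sgn}k=\frac1\pi\int_{-\pi/2}^{\pi/2}\frac{\sin kt}{\sin t}dt$. Hence, by (7),
$$P_{il}=\frac1\pi\int_{-\pi/2}^{\pi/2}\frac{\sin(td_{il})}{\sin t}\prod_{l'\ne l}\cos(td_{il'})\,dt=\kappa u_{il}\big(1+\tilde O(1/N)\big)+\text{negligible}.$$
Similarly, for $i\ne j$,
$$Q_{ij}=\frac1{2\pi^2}\iint_{[-\pi/2,\pi/2]^2}\frac{\varphi(td_i-t'd_j)-\varphi(td_i+t'd_j)}{\sin t\,\sin t'}\,dt\,dt'.$$
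The numerator equals $2E[\sin(td_i\cdot s)\sin(t'd_j\cdot s)]$, so its modulus is at most $2|tt'||d_i||d_j|$. The strips $\min(|t|,|t'|)\le N^{-4}$ therefore contribute $O(N^{-2})$.

Outside these strips, $1/|\sin t\sin t'|$ has integral $O(\log^2N)$, and (7) bounds the numerator by $\tilde O(1/N+|u_i\cdot u_j|)$. So $Q_{ij}=\tilde O(1/N+|u_i\cdot u_j|)$. Together with (6), this proves (5). □

**Theorem 1.1.** *Fix $\gamma>1/4$, $0\le\nu<1/4$ and $0<\delta<\min(2\gamma-\frac12,\frac12-\nu)$. Let $N$ be large, $\sigma=N^{-\gamma}$ and $M\le N^\nu$. For every flat frame $R$, ML learning and each CD$_n$ learning rule with $n\le e^{1/(20\sigma^2)}$ have a strictly stable equilibrium $A$, possibly depending on the rule, with*
$$\|A-\kappa R\|=O(N^{-\delta}).$$

*Proof.* Take $D$ from Lemma 2. By the conditions on $\nu$ and $\delta$, there is $\varepsilon>0$ such that $\tau\zeta\le N^{-\varepsilon}$ and (5) is $o(\eta)$, where $\eta=N^{-\varepsilon}/\zeta$. Let $\mathcal B$ be the ball $\|A-P\|_F\le\eta$.

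For $A\in\mathcal B$ we have $|a_i-\kappa u_i|\le2\eta$. By parity, $|\kappa u_i\cdot s|\ge0.7/\zeta$ for every $s$. By Hoeffding's inequality, $|(a_i-\kappa u_i)\cdot s|\le0.2/\zeta$ except with negligible probability. Outside this exceptional event,
$$\operatorname{sgn}(d_i\cdot s)\,(a_i\cdot s)/\tau\ge N^\varepsilon/2 .$$
Since $G''\le1/\tau=N^{O(1)}$, the differences $\Phi-P$ and $K_0-Q$ and their first derivatives are negligible on $\mathcal B$.

**CD$_n$ learning.** On $\mathcal B$ we have $\|J-\kappa^2I\|_F=O(\eta)$, with $\kappa^2\approx0.637$, so Lemma 1 applies. Up to terms that are negligible together with their derivatives,
$$A+F_n(A)=P+(I-Q)A.$$
This map is a contraction of $\mathcal B$ into itself. Its fixed point is an equilibrium with Jacobian $-I+o(1)$.

**ML learning.** On $\mathcal B$, the function $L$ equals $\operatorname{tr}(P^TA)-\Lambda(A)$ up to a constant and a negligible term. Jensen's inequality gives $\Lambda(A)\ge\|A\|_F^2/2$, with equality for orthogonal rows. Hence
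$$\operatorname{tr}(P^TA)-\Lambda(A)\le\tfrac12\|P\|_F^2-\tfrac12\|A-P\|_F^2 .$$
Equality holds at $\kappa(UU^T)^{-1/2}U$, which is at distance $o(\eta)$ from $P$. So the maximum of $L$ over $\mathcal B$ is attained at an interior point $A$, and this point is an equilibrium.

There $(K_\infty-I)A=\Phi(A)-A=o(1)$. The singular values of $A$ tend to $\kappa$, so $\|K_\infty-I\|=o(1)$. The first term of (2) is negligible, and therefore (2) is negative definite.

In both cases $\|A-\kappa R\|\le2\eta+\|U-R\|=O(N^{-\delta})$. □

A frame drawn at random, with no knowledge of $B$, is thus almost certainly close to a stable equilibrium.

The theorem also gives a count. Given its earlier rows, each row of a Haar-random frame is uniform on a sphere of dimension at least $N-M$. One equilibrium can therefore serve a set of frames of measure at most $(CN^{-\delta})^{M(N-M)}$. Each rule consequently has at least $N^{(\delta-o(1))MN}$ strictly stable equilibria. In contrast, there are at most $(2N)^M$ ways to assign signed sources to hidden units.

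### 3.2 Instability of ML and CD$_n$ solutions at higher noise

For $\gamma<1/4$, the nonlinearity is too smooth to resolve the gaps, and the fourth cumulant of the sources decides stability.

**Lemma 3.** *Let $\sigma=N^{-\gamma}$ with $0<\gamma<1/4$. Suppose that $\|A-\kappa R\|\le\varepsilon_0$ for a flat frame $R$ and a small absolute constant $\varepsilon_0$. Put $b=\max_{i,l}|a_{il}|$. For large $N$, the following hold with absolute implied constants.*

*1) For each row $a$ there are numbers $p$ and $m\ge1$ such that, for all unit vectors $x\perp a$,*
$$\phi(a)\cdot a=p|a|^2+\frac m3\sum_la_l^4+O(b^4),\qquad x^T\nabla\phi(a)x=p+m\sum_la_l^2x_l^2+O(b^4).$$

*2) Replacing $s$ by a standard Gaussian vector changes $\phi(a_i)$, $(K_0)_{ij}$ and their first derivatives by $O(b^2)$ in norm.*

*Proof.* Fourier inversion gives
$$\phi(a)=-\frac1{2\pi}\int w(t)\frac{\nabla\varphi(ta)}t\,dt,\qquad\nabla\phi(a)=-\frac1{2\pi}\int w(t)\nabla^2\varphi(ta)\,dt,$$
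$$(K_0)_{ij}=\frac1{8\pi^2}\iint w(t)w(t')\frac{\varphi(ta_i-t'a_j)-\varphi(ta_i+t'a_j)}{tt'}\,dt\,dt'\quad(i\ne j).$$
For Gaussian input, replace $\varphi(y)$ by $\varphi_g(y)=e^{-|y|^2/2}$.

The numerators vanish where the denominators do. When $|t|\le1$ or $|t'|\le1$, we remove that denominator by the mean value theorem. Differentiating $(K_0)_{ij}$ with respect to a row cancels one denominator. It therefore suffices to estimate the derivatives of $\varphi$ of order at most two at $y=ta_i+t'a_j$.

Put $r=(t^2+t'^2)^{1/2}$. Note that $b\ge1/(2\sqrt N)$, so negligible terms are $O(b^4)$.

**Large $r$.** The derivatives have norm at most 1, and $w(t)$ decays exponentially in $\tau|t|$. Since $\gamma<1/4$, the region $r>\sqrt N/\log^2N$ is negligible.

**Intermediate $r$.** Let $S$ be the set of $l$ with $|a_{il}|,|a_{jl}|\le2\beta$. Outside $S$, flatness shows that $|(a_{il},a_{jl})|$ is at most three times the length of the corresponding pair in $A-\kappa R$. Hence $\sum_{l\in S}y_l^2\ge r^2/2$ for small $\varepsilon_0$.

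If $r\le\sqrt N/\log^2N$, then $|y_l|\le1$ on $S$. The product of cosines, with up to two factors omitted, is then at most $e^{1-r^2/4}$ in modulus. So the derivatives are $O((1+r^2)e^{-r^2/4})$. The whole region $r>1/(2b)$ thus contributes $O(b^4)$, for both $\varphi$ and $\varphi_g$.

**Small $r$.** For $r\le1/(2b)$, put $\xi=(\tan y_l)_l$. Then
$$\nabla\varphi=-\varphi\,\xi,\qquad\nabla^2\varphi=-\varphi\,\big(I+\operatorname{diag}(\xi_l^2)-\xi\xi^T\big).$$
Here $|\xi-y|=O(b^2r^3)$, $0\le\varphi\le\varphi_g$ and $\varphi_g-\varphi=O(b^2r^4)\varphi_g$. This proves 2).

For 1), take $y=ta$, expand $\tan y_l=y_l+y_l^3/3+O(y_l^5)$, and use $x\cdot\xi=O(b^2|t|^3)$. We obtain the stated formulas, with $p$ and $m$ the integrals of $w\varphi/2\pi$ and $t^2w\varphi/2\pi$ over $|t|\le1/(2b)$. Since $w\to2$ boundedly, $m=\kappa/|a|^3+O(b^2)+o(1)$. This is close to $\pi/2$, because $b\le\varepsilon_0+\beta$. □

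**Theorem 1.2.** *Let $\sigma=N^{-\gamma}$ with $0<\gamma<1/4$. For large $N$ and every flat frame $R$, there is no stable equilibrium with $\|A-\kappa R\|\le\varepsilon_0$ in either of the following cases:*

*1) ML learning with $M\le N/\log^3N$, where $\varepsilon_0>0$ is an absolute constant;*

*2) CD$_n$ learning with $M$ fixed and $n\le e^{1/(20\sigma^2)}$, where $\varepsilon_0>0$ depends only on $M$.*

*Proof.* Let $A$ be an equilibrium in this neighborhood, and choose $i,l$ with $|a_{il}|=b$. The singular values of $A$ are at least $\kappa-\varepsilon_0$, and $|Ae_l|\le\varepsilon_0+\sqrt M\beta$. Projecting $e_l$ onto $\ker A$ and normalizing therefore gives a unit vector $x$ with $Ax=0$ and $x_l^2\ge0.9$.

Suppose that
$$\phi(a_i)\cdot a_i\ge|a_i|^2-O(b^4). \tag{8}$$
Then Lemma 3 gives $p\ge1-mb^2/3-O(b^4)$. For small $\varepsilon_0$ it follows that
$$x^T\nabla\phi(a_i)x-1\ge(0.9-\tfrac13)mb^2-O(b^4)\ge b^2/2. \tag{9}$$
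Put $X_*=e_ix^T$. In each case we verify (8) and deduce instability from (9).

**ML learning.** Let $Y=\sum_{j\ne i}J_{ij}h_j$. The equilibrium equation gives
$$\phi(a_i)\cdot a_i-|a_i|^2=E_q[h_iY]=E_q[Y\tanh(Y/\tau)]\ge0,$$
so (8) holds. Since $X_*A^T=0$, the form (2) at $X_*$ equals the left side of (9). The equilibrium is unstable.

**CD$_n$ learning.** The Jacobian $\mathcal J$ need not be symmetric, so one positive direction is not enough. Constants may now depend on $M$.

By Lemmas 1 and 3, $F_n$ and its derivative at $A$ agree up to $O(b^2)$ with those of $F_0$ for Gaussian input. The latter field is $\Gamma(J)A$, where, for $Y\sim\mathcal N(0,J)$,
$$\Gamma_{jj}=EG''(Y_j)-1,\qquad\Gamma_{jk}=-E[G'(Y_j)G'(Y_k)]\quad(j\ne k).$$
Differentiating the Gaussian density shows that, as $\tau\to0$, these entries converge in $C^1$ near $J=\kappa^2I$ to
$$\kappa/\sqrt{J_{jj}}-1\qquad\text{and}\qquad-\tfrac2\pi\arcsin\big(J_{jk}/\sqrt{J_{jj}J_{kk}}\big).$$
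Hence the derivative $\Gamma'$, acting on symmetric matrices, has bounded inverse there.

The equilibrium equation gives $\Gamma(J)=O(b^2)$. For $j\ne k$, the entry $\Gamma_{jk}$ vanishes at $J_{jk}=0$ and has derivative close to $-1$ in $J_{jk}$. So $J_{jk}$ and $(K_0)_{jk}$ are both $O(b^2)$. Up to a negligible term, $\phi(a_i)\cdot a_i-|a_i|^2=\sum_{j\ne i}(K_0)_{ij}J_{ij}$, and (8) follows. We also have
$$\mathcal JX=\Gamma'[XA^T+AX^T]\,A+O(b^2\|X\|_F).$$

Split the weight space orthogonally into
$$V_1=\{X:XA^T+AX^T=0\},\qquad V_2=\{SA:S=S^T\}.$$
In this splitting, $\mathcal J_{22}$ has bounded inverse and the other three blocks are $O(b^2)$.

The derivative of $F_0$ is the symmetric operator $X\mapsto(\nabla\phi(a_j)x_j)_j-K_0X$, plus the term $-K_0'[X]A$, which lies in $V_2$. Thus $\mathcal J_{11}$ is symmetric up to a negligible term. By (9), its quadratic form at $X_*\in V_1$ is at least $b^2/3$.

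We now remove the coupling between the blocks, as in [8]. The map
$$Z\mapsto\mathcal J_{22}^{-1}(Z\mathcal J_{11}+Z\mathcal J_{12}Z-\mathcal J_{21})$$
is a contraction of the unit ball of operators $V_1\to V_2$, and its fixed point has norm $O(b^2)$. The graph of this $Z$ is invariant under $\mathcal J$. Hence every eigenvalue of $\mathcal M=\mathcal J_{11}+\mathcal J_{12}Z$ is an eigenvalue of $\mathcal J$. The correction $\mathcal J_{12}Z$ has rank at most $M^2$, so its Frobenius norm is $O(b^4)$.

In a Schur basis for $\mathcal M$, the diagonal of the Hermitian part consists of the real parts of the eigenvalues. Its off-diagonal entries have the same moduli as those of the skew-Hermitian part (compare [9]). Therefore
$$\max\operatorname{Re}\operatorname{spec}\mathcal M\ge\lambda_{\max}\Big(\frac{\mathcal M+\mathcal M^T}2\Big)-\Big\|\frac{\mathcal M-\mathcal M^T}2\Big\|_F\ge\frac{b^2}3-O(b^4)>0.\qquad\square$$

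Theorems 1.1 and 1.2 show that the exponent $1/4$ is sharp and is the same for both learning rules.

### 3.3 Related work

For $M=1$, the function $-L$ is, up to a constant, the mean-field free energy of a Hopfield network with $N$ patterns at temperature $\tau$. Amit, Gutfreund and Sompolinsky [3] found that equal mixtures of an odd number of patterns, and some unequal mixtures, are stable at low temperature. The role of parity comes from their work. Gayrard [10] constructed a family of zero-temperature mixtures whose coefficients are constant on blocks and decrease rapidly between blocks. The same zero-temperature fixed points occur among the self-predicting functions of Weinberger and Shayevitz [11]. These works exhibit particular mixtures for a single weight vector. Theorems 1.1 and 1.2 concern typical frames of interacting units, and they cover a rule that is not in general a gradient flow [12].

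In ICA, one-unit extraction by kurtosis has no spurious attractors [13, 4], and inequality (9) reflects that mechanism. Wei [4] found spurious attractors of FastICA with the tanh nonlinearity for certain bimodal sources. We are not aware of an earlier proof that spurious attractors approximate typical frames, or of a threshold for this phenomenon.

## 4 Mixed Component Extraction in the Square RBM

Theorem 1.1 needs $M$ to be much smaller than $N$, whereas [2] takes $M=N$. The following construction covers the square case and places no restriction on $n$.

Let $S_k=(s_1+\dots+s_k)/\sqrt k$ and $\tau\le0.27$. By strict concavity, the equation
$$\alpha=E[S_k\tanh(\alpha S_k/\tau)]$$
has a unique positive solution $\alpha_k$. Since $y(1-\tanh y)\le1/e$ for $y\ge0$, its right side is at least $E|S_k|-\tau/(e\alpha)$. With (4), this yields
$$\tfrac12\le\alpha_k\le1,\qquad E|S_k|-\tau\le\alpha_k\le E|S_k|. \tag{10}$$

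**Theorem 2.** *Let $D$ be an $M\times N$ matrix with entries in $\{0,\pm1\}$ and $DD^T=kI$, where $k$ is odd. Assume $\sigma<1$ and $\sqrt k\,\sigma^2\log(12/\sigma^2)<1$. Then $A=\alpha_kD/\sqrt k$ is a strictly stable equilibrium of ML learning and of CD$_n$ learning for every $n\ge1$.*

*Proof.* The assumptions imply $\tau<0.27$, and $\Phi(A)=A$ by the definition of $\alpha_k$.

For $i\ne j$, orthogonality lets us write $d_i\cdot s=Y_1+Y_2+Y_3$ and $d_j\cdot s=Y_1-Y_2+Y_4$. The four variables are independent and symmetric, and $Y_1,Y_2$ have the same law. Exchanging $Y_1,Y_2$ and negating $Y_4$ shows that the variables $T_i=G'(a_i\cdot s)$ are pairwise orthogonal. So $K_0=I$. Orthogonal rows also make the hidden units evolve independently in the Gibbs chain. Hence $K_n=I$ for all $n\le\infty$, and $A$ is an equilibrium.

Now perturb $A$ to $A+X$ and work to first order. We have
$$m_i(h)=\rho_ih_i+(1-\rho_i)\sum_{j\ne i}J_{ij}h_j/\tau .$$
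Given $h^t$, the covariance of $h_i^{t+1}$ and $h_j^{t+1}$ is $(1-\rho)^2J_{ij}/\tau$, where $\rho$ is the common unperturbed value of $\rho_i$. The correlations $\mu_{ij}^t=E[h_i^th_j^t]$ are of first order and satisfy
$$\mu_{ij}^{t+1}=\rho^2\mu_{ij}^t+(1-\rho^2)J_{ij}/\tau .$$
Substituting in (3) gives
$$(K_n)_{ij}=\rho^{2n-1}(K_0)_{ij}+(1-\rho^{2n-1})J_{ij}/\tau\quad(i\ne j). \tag{11}$$
The diagonal remains $\rho_i+(1-\rho_i)=1$, because its corrections are products $J_{ij}\mu_{ij}^{n-1}$ and other second-order terms. Direct expansion shows that (11) also holds for ML learning, with $\rho^\infty=0$.

Since $k$ is odd, $|a_i\cdot s|\ge1/(2\sqrt k)$ for all $s$. Therefore
$$G''(a_i\cdot s)\le g:=4\tau^{-1}e^{-1/(\tau\sqrt k)}<1/3.$$
The first-order part of $(K_0)_{ij}$ is $E[G''(a_i\cdot s)(x_i\cdot s)T_j]$ plus the same term with $i$ and $j$ exchanged. By Bessel's inequality, this matrix has Frobenius norm at most $2g\|X\|_F$.

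In the quadratic form of the Jacobian $\mathcal J$, the last term of (11) contributes a non-positive multiple of $\sum_{i<j}(x_i\cdot a_j+x_j\cdot a_i)^2$. Using $\|A\|\le1$, we conclude that
$$\operatorname{tr}(X^T\mathcal JX)\le(g-1+2g)\|X\|_F^2<0\qquad(X\ne0).\qquad\square$$

With $D=I$, we obtain an exact counterpart of the separating solution in [2]. If $N-1$ is an odd prime, Paley's construction [14] gives a square $D$ with zero diagonal, off-diagonal entries $\pm1$, and $DD^T=(N-1)I$. Every unit then mixes all but one of the sources with equal magnitudes. This point is stable for all the rules once $\sigma\le cN^{-1/4}(\log N)^{-1/2}$, for a small absolute constant $c$.

For ML learning, the solutions of Theorems 1.1 and 2 remain strictly stable when biases are also learned. Add $(\mathbf b\cdot v+\mathbf c\cdot h)/\tau$ to the exponent of $q$. The likelihood is even in $(\mathbf b,\mathbf c)$, so zero biases are stationary and the Hessian is block diagonal. The new block is
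$$\sum_ic_i^2EG''(a_i\cdot s)-|\mathbf b|^2-\tau^{-1}(A\mathbf b+\mathbf c)^TK_\infty(A\mathbf b+\mathbf c).$$
It is negative definite, since $EG''<1/3$, $K_\infty\succeq\tau I$ and $|\mathbf c|^2\le2|\mathbf b|^2+2|A\mathbf b+\mathbf c|^2$. With free biases, recoding the units or translating the input only reparametrizes the model. These local maxima therefore also occur with $\{0,1\}$ units and non-negative binary sources.

## 5 Number of Sources Mixed by One Hidden Unit

For $M=1$, every rule is gradient ascent on $L(a)=EG(a\cdot s)-|a|^2/2$, and we can constrain all stable equilibria. Let $k(\sigma)$ be the supremum of the number of nonzero entries of a stable equilibrium, taken over all $N$.

**Theorem 3.** *For $M=1$, as $\sigma\to0$,*
$$k(\sigma)=\Big(\frac{128}{\pi^5}+o(1)\Big)\frac{\log^2(1/\sigma)}{\sigma^4}.$$
*The lower bound is attained by strictly stable equilibria.*

The lower bound comes from evaluating the stability condition for the equal mixtures of [3]. The main point is that, to leading order, no other equilibrium mixes more sources, even with arbitrarily small weights.

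*Proof.* Put $\ell=\log(1/\tau)$, $\lambda_*=\pi^2\tau/(4\ell)$ and $k_*=\kappa^2/\lambda_*^2$. We must show that $k(\sigma)\sim k_*$. For $x\ge1/2$,
$$w(\pi x/\lambda_*)\asymp\ell x\,\tau^{2x}, \tag{12}$$
and the same holds for $x$ bounded below by any fixed positive number.

By symmetry, assume that all $a_l\ge0$. For two entries $0<a_1\le a_2$, put
$$u=a_1+a_2,\quad u'=a_2-a_1,\quad X=\sum_{l>2}a_ls_l,\quad\psi(y)=EG(X+y),\quad f=\psi''.$$
The function $\psi$ is even. Up to terms independent of $a_1$ and $a_2$,
$$2L=\psi(u)-u^2/2+\psi(u')-u'^2/2 .$$
At an equilibrium, $f$ therefore has mean 1 on $[u',u]$. At a stable equilibrium, also $f(u),f(u')\le1$.

**Step 1: a necessary condition.** Let $V=\sup_{|y|\le u}|f^{(4)}(y)|$. We claim that every stable equilibrium with $u\le\tau\le1$ satisfies
$$u^2V\ge1/100. \tag{13}$$
Suppose not. The function $f$ attains its maximum on $[u',u]$ at an interior point, and $f'(0)=f'''(0)=0$. By Rolle's theorem, each of $f-1,f',f'',f'''$ has a zero in $[0,u]$. Hence $|f''|\le Vu^2$ and $|f-1|\le Vu^4$ on that interval.

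The Hessian $\mathcal H=\nabla\phi(a)-I$ satisfies $-I\preceq\mathcal H\preceq0$. Also $|a|\le1$, since $|a|^2=E[G'(a\cdot s)\,a\cdot s]\le|a|$. For $\mathbf e=e_1+e_2$, direct calculation gives
$$\mathbf e^T\mathcal H\mathbf e=2(f(u)-1),\qquad\mathbf e^T\mathcal Ha=u(f(u)-1)+E[XG''(X+u)].$$
The Cauchy–Schwarz inequality for $-\mathcal H$ yields $(\mathbf e^T\mathcal Ha)^2\le2Vu^4<0.02u^2$.

On the other hand, for $x\ge0$ and $0\le z\le1$,
$$\operatorname{sech}^2(x-z)-\operatorname{sech}^2(x+z)=\frac{\sinh2x\,\sinh2z}{(\cosh^2x+\sinh^2z)^2}\ge1.2\,z\tanh x\operatorname{sech}^2x,$$
where we bounded the denominator by $\cosh^4x\cosh^4z$. Put $T=\tanh(X/\tau)$. Symmetry of $X$ and $|X|/\tau\ge|T|$ give
$$-E[XG''(X+u)]\ge0.6\,u\,E[T^2G''(X)].$$
The identity $\tau^2G^{(4)}(X)=(6T^2-2)G''(X)$ gives
$$E[T^2G''(X)]=(2f(0)+\tau^2f''(0))/6\ge0.3 .$$
Thus $\mathbf e^T\mathcal Ha\le-0.18u$. This contradiction proves (13).

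Since $|f'|\le2f/\tau$ and $f(u)\le1$, we have $f\le e^2$ on $[-u,u]$. Moreover $|f^{(4)}|\le C\tau^{-4}f$. So (13) also implies
$$u\ge c\tau^2. \tag{14}$$

**Step 2: a large support contains many small entries.** Fix $0<\varepsilon<1$, on which constants may now depend. Suppose that, for arbitrarily small $\tau$, some stable equilibrium has at least $(1+\varepsilon)^3k_*$ nonzero entries.

Let $a'$ be the part of $a$ with entries in $(\lambda_*/(1+\varepsilon),\sqrt\tau]$. The equilibrium equation and (4) give
$$|a'|^2\le E|a'\cdot s|\le\kappa|a'|+\sqrt\tau .$$
So $a'$ has at most $(1+o(1))(1+\varepsilon)^2k_*$ nonzero entries. At most $1/\tau=o(k_*)$ entries exceed $\sqrt\tau$. Hence at least $\varepsilon k_*$ entries lie in $(0,\lambda_*/(1+\varepsilon)]$.

Let $a_1,a_2$ be the two smallest positive entries, so that $u\le\tau$. Among the others, choose a set $S$ of at least $\varepsilon k_*/4$ indices whose entries all lie in one of the intervals
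$$(0,\tau^{3/2}],\qquad(\tau^{3/2},\lambda_*/10],\qquad(\lambda_*/10,\lambda_*/(1+\varepsilon)].$$
Put $r=\sum_{l\in S}a_l^2$ and $b=\max_{l\in S}a_l$. By (14),
$$r\ge|S|u^2/4\ge c\ell^2u\ge\tau^2. \tag{15}$$
In the last two cases, $r\ge|S|\tau^3\ge\tau$. Thus $b^2\le r^{3/2}$ in all three cases. Since $b\to0$, also $b^2\le r/2$.

**Step 3: these entries make $f$ too smooth.** Define $\tilde f$ like $f$, but with $\sum_{l\in S}a_ls_l$ replaced by an independent Gaussian of variance $r$. For $p\in\{0,4\}$,
$$\sup|f^{(p)}-\tilde f^{(p)}|\le\int|t|^pw(t)\Big|\prod_{l\in S}\cos(a_lt)-e^{-rt^2/2}\Big|dt .$$
Put $t_0=5\pi/\lambda_*$ in the first two cases and $t_0=(1+\varepsilon/2)\pi/\lambda_*$ in the third.

For $|t|\le t_0$, the numbers $|a_lt|$ with $l\in S$ stay below a constant less than $\pi$, so $|\cos(a_lt)|\le e^{-ca_l^2t^2}$. Telescoping, with $|\cos y-e^{-y^2/2}|\le y^4$, bounds the difference of products by $b^2rt^4e^{-crt^2/2}$. This range contributes at most $Cb^2r^{-(3+p)/2}\le Cr^{-p/2}$.

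The range $|t|>t_0$ contributes at most $\tau^{2+\varepsilon/2-p}$. In the first two cases this follows directly from (12). In the third case, Hölder's inequality shows that $\prod_{l\in S}|\cos(a_lt)|$ has integral at most $C/(\lambda_*\sqrt{|S|})=O(1)$ over every interval of length $\pi/\lambda_*$. The Gaussian factor also has integral $O(1)$, since now $r\ge c$. Summing (12) over these intervals gives the bound. Hence
$$\sup|f^{(p)}-\tilde f^{(p)}|\le Cr^{-p/2}+\tau^{2+\varepsilon/2-p}. \tag{16}$$

In particular, $\tilde f\le C$ on $[-u,u]$. Write $\tilde f(y)=Ef_1(y+\sqrt r\,\xi)$, where $\xi$ is standard normal and $0\le f_1\le1/\tau$. Then
$$\tilde f^{(4)}(y)=r^{-2}E[(\xi^4-6\xi^2+3)f_1(y+\sqrt r\,\xi)].$$
Splitting at $|\xi|=2\sqrt\ell$ bounds its modulus by $C\ell^2r^{-2}(\tilde f(y)+\tau)$. By (15) and (16),
$$u^2V\le C\ell^2u^2/r^2+\tau^{\varepsilon/2}\le C\ell^{-2}+\tau^{\varepsilon/2}\to0 .$$
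This contradicts (13). Therefore $k(\sigma)\le(1+o(1))k_*$.

**Step 4: the lower bound.** Fix $0<\theta<1$ and take odd $N=k\sim\theta^2k_*$. The vector $a=\lambda(1,\dots,1)$ with $\lambda=\alpha_k/\sqrt k$ is an equilibrium. By (4) and (10), $\lambda\sim\lambda_*/\theta$.

The Hessian is negative in the direction of $a$, because $y^2G''(y)<yG'(y)$ for $y\ne0$. On $a^\perp$ it has the single eigenvalue $f(0)-1$. Since $f$ has mean 1 on $[0,2\lambda]$, Fourier inversion gives
$$\pi\lambda(1-f(0))=\int_0^\infty w(x/\lambda)\,(-\cos^{k-2}x)\Big(1-\frac{\sin2x}{2x}\Big)dx .$$
We split the integral into three ranges.

- The range $[0,\pi/2]$ contributes $O(k^{-3/2})$, whose modulus is at most $k^{-1/2}\tau^{2+o(1)}$.
- On $[\pi/2,3\pi/2]$ the integrand is non-negative, since $k$ is odd. By (12), the part $|x-\pi|\le k^{-1/2}$ alone contributes $k^{-1/2}\tau^{2\theta+o(1)}$.
- Summing (12) over intervals of length $\pi$, the remaining range contributes at most $k^{-1/2}\tau^{3\theta+o(1)}$ in modulus.

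The middle term dominates. Hence $f(0)<1$ for small $\tau$, and $a$ is strictly stable. Letting $\theta\to1$ completes the proof. □

## 6 Conclusion and Future Work

For binary sources at low noise, the stability of independent components cannot be strengthened into a statement that stable features resemble the sources. Under the assumptions of Theorem 1.1, stable equilibria of ML and CD$_n$ learning lie near almost every frame. Theorem 1.2 shows that $\sigma=N^{-1/4}$ is the correct power law for this phenomenon, and Theorem 3 gives the corresponding sharp limit on mixing for one hidden unit.

These results concern local stability of the averaged dynamics. We do not claim that the spurious equilibria have large basins, so learning from a random start may still find the sources. At low noise, a proof of this would have to control trajectories. It remains open whether Theorem 1.1 extends to $M$ proportional to $N$, and whether the exact sparsity in Theorem 3 persists with several hidden units.
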